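# An Elementary Approach to the Geometry of Random $\{-1,1\}$-Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Mendelson, Pajor and Rudelson states that, for $2n\le N\le 2^n$, the symmetric convex hull of $N$ random points of $\{-1,1\}^n$ has, with high probability and up to constants, the largest possible combinatorial dimension, entropy and Gelfand numbers at every scale. We give a short, self-contained proof of the upper and lower bounds, with the same probability estimates. The published formula for the $k$th Gelfand number fails when $n-k+1$ is much smaller than $\log(eN/n)$, and we determine the correct order for all $k$.

## 1. Introduction

The purpose of this note is to give an elementary proof of the results of Mendelson, Pajor and Rudelson [14] on $\{-1,1\}$-polytopes. These are the sets

$$K_{n,N}=\operatorname{conv}(\pm X_1,\dots,\pm X_N),\qquad X_1,\dots,X_N\in\{-1,1\}^n.$$

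The polytope is called *random* when the $X_i$ are independent and uniformly distributed.

We write $\|\cdot\|$ for the Euclidean norm, $B_2^n$ for its unit ball and $B_\infty^n$ for $[-1,1]^n$. The projection onto a set $\sigma$ of coordinates is $P_\sigma$, and $K^\circ$ is the polar of $K$.

Giannopoulos and Hartzoulaki [7] showed that, for $N$ somewhat larger than $n$, a random $K_{n,N}$ has essentially the largest possible volume. The theorem of [14] extends this to three parameters that depend on a scale. In their definitions, $K\subset\mathbb R^n$ is compact, convex and symmetric.

**Definition 1.1.** The covering number $\mathcal N(K,\varepsilon)$ is the least number of Euclidean balls of radius $\varepsilon$ whose union contains $K$. The packing number $D(K,\varepsilon)$ is the largest number of points of $K$ whose mutual distances all exceed $\varepsilon$.

These satisfy $\mathcal N(K,\varepsilon)\le D(K,\varepsilon)\le\mathcal N(K,\varepsilon/2)$.

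**Definition 1.2.** The combinatorial dimension $\mathrm{VC}(K,\varepsilon)$ is the largest cardinality of a set $\sigma$ for which $P_\sigma K\supset[-\varepsilon,\varepsilon]^\sigma$.

**Definition 1.3.** The Gelfand number $c_k(K)$ is the infimum of $\max_{x\in K\cap E}\|x\|$ over subspaces $E$ of codimension less than $k$.

We work in the same range as [14].

**Assumption 1.** $2n\le N\le2^n$.

Put

$$L_k=\log\frac{eN}{k},\qquad r=\sqrt{L_n},\qquad \rho_k=\sqrt n\,\min\Big\{1,\sqrt{L_k/k}\Big\},$$

$$V(\varepsilon)=\frac{\log(2+N\varepsilon^2)}{\varepsilon^2},\qquad
H(\varepsilon)=\begin{cases}n\log(er/\varepsilon)&\text{if }\varepsilon<r,\\[1mm] \dfrac n{\varepsilon^2}\log\dfrac{eN\varepsilon^2}{n}&\text{if }\varepsilon\ge r.\end{cases}$$

**Theorem 1.4.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, let $0<\beta\le\frac12$, and write $K=K_{n,N}$. Consider the estimates*

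(a) $\ \min\{n,c\beta V(\varepsilon)\}\le \mathrm{VC}(K,\varepsilon)\le\min\{n,CV(\varepsilon)\}$ *for all $0<\varepsilon\le1$;*

(b) $\ cH(\varepsilon)\le\log D(K,\varepsilon)\le CH(\varepsilon)$ *for all $0<\varepsilon\le\sqrt n$;*

(c) $\ c\min\{\rho_k,\sqrt{n-k+1}\}\le c_k(K)\le C\min\{\rho_k,\sqrt{n-k+1}\}$ *for all $1\le k\le n$.*

*Every $K_{n,N}$ satisfies the upper bounds. A random $K_{n,N}$ satisfies* (a) *with probability at least $1-\exp(-cn^\beta N^{1-\beta})$, and satisfies* (b) *and* (c) *with probability at least $1-e^{-cn}$.*

The lower bound in (a) contains Theorem 3.1 of [14], and the one in (b) contains its Theorem 3.5 and Corollary 3.9. Part (c) differs from Theorem 3.10 of [14], which asserts that $c_k(K)$ has order $\rho_k$ for all $k\le n$. That assertion needs a correction. Since $K\subset B_\infty^n$, a coordinate subspace shows that

$$c_k(K_{n,N})\le\sqrt{n-k+1}.\tag{1}$$

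Thus $c_n(K)\le 1$, whereas $\rho_n\to\infty$ as $N/n\to\infty$. Part (c) confirms the published formula for $k\le n+1-\log(eN/n)$, and shows that (1) gives the true order for larger $k$. Random polytopes are therefore still extremal for every $k$.

The deepest input to [14] is a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [12]: under Assumption 1, a random $K_{n,N}$ contains a constant multiple of $B_\infty^n\cap rB_2^n$ with high probability. This inclusion has since been generalized and given shorter proofs [8], [9], [10], [13], [17]. Mendelson [13] uses a net and Talagrand's inequality for empirical processes, and Pafis and Tziotziou [17] use the $\varepsilon$-net theorem. For random signs these arguments are combined with the tail estimate of Montgomery-Smith [15]. All of the later results require $N/n$ to exceed a sufficiently large constant. To reach $N=2n$, the proof in [12] estimates the smallest singular value of a rectangular random matrix.

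We prove the inclusion by one argument for all ratios $N/n\ge2$, with no nets or singular values. We count the vertices of $K^\circ$ and apply Hölder's inequality to a Riesz product. The rest of the proof dispenses with the Sauer–Shelah lemma, mixed volumes and concentration on the Grassmannian. It also includes short proofs of the bounds of Carl and Pajor [4], which are quoted in [14].

Most of the individual devices are known.

- Counting facets goes back to Dyer, Füredi and McDiarmid [5]; see also [2], [7].
- The distance from a column to the span of the others is a standard tool for random matrices [20].
- Lemma 3.2(i) is Esseen's argument [6], and Riesz products are classical in the theory of lacunary series.
- Lemma 2.2 is due to Maurey [18], and Lemma 2.5(ii) is the Johnson–Lindenstrauss estimate for signs [1], [11].
- Lemma 3.3 is a one-step form of Carl's inequality [3].
- From [14] we keep the use of disjoint blocks of coordinates in (a) and of averages of vertices in (b).

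We know of no earlier source for the way these devices are combined in Theorem 3.1, or for the corrected form of (c).

Section 2 contains the upper bounds. In Section 3 we prove the inclusion and then the three lower bounds.

The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence. We use two textbook facts about volume [19]. First, $\operatorname{vol}(B_2^d)^{1/d}$ lies between $c/\sqrt d$ and $C/\sqrt d$. Second, for $0<\delta\le1$, a symmetric convex body $B$ of dimension at most $k$ is covered by at most $(3/\delta)^k$ translates of $\delta B$ with centers in $B$.

## 2. Deterministic Upper Bounds

In this section $N\ge n$ and $K=\operatorname{conv}(\pm x_1,\dots,\pm x_N)$, where the $x_i$ are arbitrary points of $\sqrt nB_2^n$.

Let $\varphi(x)=x\log(eN/x)$ for $0<x\le N$. Then $\varphi$ is increasing, $\varphi(x)/x$ is decreasing, and $H(\varepsilon)=\varphi(n/\varepsilon^2)$ for $\varepsilon\ge r$. For $1\le k\le N$ and $0<b\le1$ we have

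$$\varphi(bk/L_k)=bk\Big(1+\frac{\log(L_k/b)}{L_k}\Big)\le bk\big(2+\log(1/b)\big).$$

Hence, with $a=10^{-3}$ fixed from now on,

$$k\le\varphi(k/L_k)\le2k,\qquad\varphi(ak/L_k)\le k/100.\tag{2}$$

We begin with the entropy. The first estimate below is from [4], and the second is Theorem 2.4 of [14].

**Theorem 2.1.** *For $K$ as above, $\log\mathcal N(K,\varepsilon)\le6H(\varepsilon)$ if $\varepsilon\ge r$, and $\log\mathcal N(K,\varepsilon)\le n\log(Cr/\varepsilon)$ if $0<\varepsilon\le r$.*

Let $A_m$ be the set of averages $(z_1+\dots+z_m)/m$ with each $z_j\in\{\pm x_1,\dots,\pm x_N\}$.

**Lemma 2.2.** *Let $1\le m\le N$. Then $\log|A_m|\le3\varphi(m)$. If a norm $\|\cdot\|_*$ comes from an inner product, then for each $x\in K$ there is $y\in A_m$ with $\|x-y\|_*\le\max_i\|x_i\|_*/\sqrt m$.*

*Proof.* Counting multisets gives $|A_m|\le\binom{2N+m-1}{m}\le(3eN/m)^m\le e^{3\varphi(m)}$. Each $x\in K$ is the mean of a random vector with values in $\{\pm x_i\}$. The average $y$ of $m$ independent copies of this vector satisfies $\mathbb E\|x-y\|_*^2\le\max_i\|x_i\|_*^2/m$. □

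*Proof of Theorem 2.1.* If $\varepsilon\ge\sqrt n$, one ball suffices. If $r\le\varepsilon<\sqrt n$, apply the lemma with $m=\lceil n/\varepsilon^2\rceil\le n$, noting that $\varphi(m)\le2\varphi(n/\varepsilon^2)$. This proves the first estimate.

By (2), it follows that $e^{12n}$ balls of radius $r$ suffice to cover $K$. For $\varepsilon\le r$, each of them is covered by at most $(3r/\varepsilon)^n$ balls of radius $\varepsilon$. □

Since $H(\varepsilon/2)\le8H(\varepsilon)$, the upper bound in Theorem 1.4(b) follows. Theorem 2.1 and (2) also give

$$\log\mathcal N(K,\rho_k)\le12k\qquad(1\le k\le n),\tag{3}$$

the case $\rho_k=\sqrt n$ being trivial.

**Corollary 2.3.** *If $N\ge n$ and $0<\varepsilon\le1$, every $K_{n,N}$ satisfies $\mathrm{VC}(K_{n,N},\varepsilon)\le\min\{n,CV(\varepsilon)\}$.*

*Proof.* Suppose that $P_\sigma K_{n,N}\supset[-\varepsilon,\varepsilon]^\sigma$, where $|\sigma|=d\ge1$. By Theorem 2.1 in dimension $d$, this projection is covered by at most $C^d$ balls of radius $\sqrt{L_d}$. Comparing volumes, $v=d\varepsilon^2$ satisfies

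$$v\le CL_d=C\log(eN\varepsilon^2/v).$$

So either $v\le e$ or $v\le C\log(N\varepsilon^2)$. □

Together with (1), the next theorem gives the upper bound in Theorem 1.4(c).

**Theorem 2.4** [4]**.** *For $K$ as above and $1\le k\le n$, one has $c_k(K)\le C\rho_k$.*

The subspace will be the kernel of a Johnson–Lindenstrauss map; see [16] for a related use of such maps on convex hulls. The following lemma is the only concentration estimate in this note.

**Lemma 2.5.** (i) *If $Z$ is uniform on $\{-1,1\}^p$ and $P$ is an orthogonal projection of rank at most $s$, then $\Pr(\|PZ\|^2\ge3s/2)\le e^{-s/24}$.*

(ii) *If $G$ is an $s\times p$ matrix of independent uniform signs and $\|y\|=1$, then each of the events $\|Gy\|^2\ge3s/2$ and $\|Gy\|^2\le s/2$ has probability at most $e^{-s/24}$.*

*Proof.* (i) Let $g$ be a standard Gaussian vector in the range of $P$, independent of $Z$. Since $\cosh u\le e^{u^2/2}$,

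$$\mathbb Ee^{\|PZ\|^2/6}=\mathbb Ee^{\langle Z,g\rangle/\sqrt3}\le\mathbb Ee^{\|g\|^2/6}\le(3/2)^{s/2}.$$

Now use Markov's inequality and $\frac14-\frac12\log\frac32>\frac1{24}$.

(ii) The coordinates of $Gy$ are the inner products of $G\in\{-1,1\}^{sp}$ with $s$ orthonormal vectors, so (i) covers the first event. They are also independent copies of a variable $S$ with $\mathbb ES^2=1$ and $\mathbb ES^4\le3$. Thus $\mathbb Ee^{-S^2/6}\le1-\frac16+\frac3{72}\le e^{-1/8}$, and the second event has probability at most $e^{s/12-s/8}$. □

*Proof of Theorem 2.4.* Let $m=\lfloor ak/L_k\rfloor$. If $m=0$, then $\rho_k\ge\sqrt{an}$, and the bound $c_k(K)\le\sqrt n$ suffices.

Otherwise $k\ge1000$, and $|A_m|\le e^{3k/100}$ by (2). Hence $2|A_m|e^{-(k-1)/24}<1$. By Lemma 2.5(ii), there is a linear map $T\colon\mathbb R^n\to\mathbb R^{k-1}$ such that

$$\tfrac12\|y\|^2\le\|Ty\|^2\le\tfrac32\|y\|^2\qquad(y\in A_m).$$

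Define $\|x\|_*^2=\|x\|^2+\|Tx\|^2$. Each $x_i$ belongs to $A_m$, so $\|x_i\|_*^2\le5n/2$. Given $x\in K\cap\ker T$, choose $y\in A_m$ by Lemma 2.2. Since $Ty=T(y-x)$,

$$\|x\|\le\|x-y\|+\sqrt2\,\|T(y-x)\|\le\sqrt3\,\|x-y\|_*\le3\sqrt{n/m}\le C\rho_k.\qquad\square$$

## 3. Lower Bounds for Random Polytopes

We first prove the inclusion theorem of [12] in the form we need. The dimension is called $d$ because the theorem will also be applied to projections.

**Theorem 3.1.** *There are absolute constants $c_1>0$ and $N_0$ with the following property. If $N\ge\max\{2d,N_0\}$ and $0<\beta\le\frac12$, then with probability at least $1-\exp(-d^\beta N^{1-\beta}/50)$,*

$$K_{d,N}\supset c_1\Big(B_\infty^d\cap\sqrt{\beta\log(N/d)}\,B_2^d\Big).$$

Let $X=(\xi_1,\dots,\xi_d)$ be uniform on $\{-1,1\}^d$, and set $q(\theta)=\Pr(|\langle X,\theta\rangle|\le1)$.

**Lemma 3.2.** (i) *If $\theta\in2B_\infty^d$, then $q(\theta)\|\theta\|\le C$.*

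(ii) *If $\theta\in\mathbb R^d$ and $y\in B_\infty^d$, then*

$$\langle y,\theta\rangle\le1+2e^{\|y\|^2/2}\,\|\theta\|\,(1-q(\theta))^{1/4}.$$

*Proof.* Assume that $\theta\ne0$, and write $S=\langle X,\theta\rangle$.

(i) Let $U$ be the sum of two uniform variables on $[-\frac14,\frac14]$, independent of each other and of $X$. Its density is at most $2$. The function $\mathbb E\cos(Us)=\big(\frac{\sin(s/4)}{s/4}\big)^2$ is nonnegative, and is at least $\frac12$ for $|s|\le1$. Since $|U\theta_j|\le1$, and $0\le\cos u\le e^{-u^2/2}$ on $[-1,1]$,

$$\frac{q(\theta)}2\le\mathbb E\cos(US)=\mathbb E\prod_j\cos(U\theta_j)\le2\int_{\mathbb R} e^{-u^2\|\theta\|^2/2}\,du=\frac{2\sqrt{2\pi}}{\|\theta\|}.$$

(ii) The Riesz product $f=\prod_j(1+y_j\xi_j)$ is nonnegative, and

$$\mathbb Ef=1,\qquad\mathbb E(fS)=\langle y,\theta\rangle,\qquad\mathbb Ef^2=\prod_j(1+y_j^2)\le e^{\|y\|^2}.$$

The event $|S|\le1$ contributes at most $1$ to $\mathbb E(fS)$. By Hölder's inequality, its complement contributes at most $(\mathbb Ef^2)^{1/2}(\mathbb ES^4)^{1/4}(1-q(\theta))^{1/4}$. Finally, $\mathbb ES^4\le3\|\theta\|^4$. □

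*Proof of Theorem 3.1.* Put $t=N/d$ and $K=K_{d,N}$, so that

$$K^\circ=\{\theta:|\langle X_i,\theta\rangle|\le1\text{ for all }i\}.$$

Let $\Gamma$ be the $N\times d$ matrix with rows $X_i$. Each column has squared length $N$ and is independent of the other columns, whose span has dimension at most $N/2$. Apply Lemma 2.5(i) with $s=N/2$. Outside an event of probability at most $de^{-N/48}$, every column is at distance at least $\sqrt N/2$ from the span of the others. In that case $|\theta_j|\sqrt N/2\le\|\Gamma\theta\|\le\sqrt N$ for all $\theta\in K^\circ$ and all $j$, that is,

$$K^\circ\subset2B_\infty^d.\tag{4}$$

Next, every vertex of $K^\circ$ is the unique solution of a system $\langle X_i,\theta\rangle=s_i$, $i\in I$, with $|I|=d$ and $s_i=\pm1$. There are $2^d\binom Nd\le(2et)^d$ choices of $I$ and the signs. Fix one, and condition on $(X_i)_{i\in I}$. If the system has a unique solution $\theta$, then $\theta$ lies in $K^\circ$ with conditional probability $q(\theta)^{N-d}\le q(\theta)^{dt/2}$. Therefore

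$$q(\theta)>\exp(-6t^{-\beta})\quad\text{for every vertex }\theta\text{ of }K^\circ,\tag{5}$$

except with probability at most $(2et)^d\exp(-3dt^{1-\beta})$. As $\log(2et)\le2\sqrt t\le 2t^{1-\beta}$, this is at most $\exp(-dt^{1-\beta})$.

Now $dt^{1-\beta}=d^\beta N^{1-\beta}$ lies between $\sqrt N$ and $N$. So, if $N_0$ is large, (4) and (5) hold together with the stated probability.

Suppose that they hold, and let $\theta$ be a vertex of $K^\circ$. Then $q(\theta)\ge e^{-6}$, so $\|\theta\|\le C$ by Lemma 3.2(i). Also $1-q(\theta)\le6t^{-\beta}$. If $y\in B_\infty^d$ and $\|y\|^2\le\frac\beta2\log t$, Lemma 3.2(ii) gives

$$\langle y,\theta\rangle\le1+Ct^{\beta/4}t^{-\beta/4}=1+C.$$

By (4), $K^\circ$ is the convex hull of its vertices. Hence $y\in(1+C)K^{\circ\circ}=(1+C)K$. □

We turn to the lower bounds in Theorem 1.4. From now on Assumption 1 is in force and $K=K_{n,N}$ is random.

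We may assume that $n$ exceeds a large absolute constant. Indeed, only finitely many pairs $(n,N)$ are excluded. For these, the $X_i$ span $\mathbb R^n$ with positive probability, which is at least $1-e^{-cN}$ if $c$ is small. On that event $K\supset cB_\infty^n$. Since always $\mathrm{VC}(K,1)\ge1$ and $D(K,\sqrt n)\ge2$, the three lower bounds follow in these cases after decreasing the constants.

*Proof of the lower bound in Theorem 1.4(a).* For $1\le d\le n$, put

$$\varepsilon_d=\begin{cases}1&\text{if }4^d\le N^\beta,\\ c_1\min\big\{1,\sqrt{\beta\log(N/d)/d}\big\}&\text{otherwise.}\end{cases}$$

A random $K_{d,N}$ contains $\varepsilon_dB_\infty^d$, except with probability at most $\exp(-d^\beta N^{1-\beta}/50)$. In the second case this follows from Theorem 3.1. In the first, the probability that the sample misses some point of $\{-1,1\}^d$ is at most

$$2^d\exp(-N2^{-d})\le2^d\exp(-2^dN^{1-\beta})\le\exp(-dN^{1-\beta}).$$

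The projections of $K$ onto $\lfloor n/d\rfloor\ge\frac12(n/d)^\beta$ disjoint blocks of $d$ coordinates are independent copies of $K_{d,N}$. Hence, except with probability at most

$$n\exp(-n^\beta N^{1-\beta}/100)\le\exp(-cn^\beta N^{1-\beta}),$$

we have $\mathrm{VC}(K,\varepsilon_d)\ge d$ for all $d\le n$.

On this event, fix $0<\varepsilon\le1$ and let $d=\mathrm{VC}(K,\varepsilon)+1\ge2$. If $d>n$ we are done. Otherwise $\varepsilon>\varepsilon_d$. This forces $4^d>N^\beta$, and so $d\ge\frac\beta2\log(N/d)$. Consequently

$$v:=d\varepsilon^2\ge c_1^2\min\{d,\beta\log(N/d)\}\ge c\beta\log(N/d).$$

Since $N/d\ge2$,

$$\log(2+N\varepsilon^2)\le\log(N/d)+\log(1+v)\le Cv/\beta.$$

Thus $\mathrm{VC}(K,\varepsilon)\ge d/2\ge c\beta V(\varepsilon)$. □

For the entropy we use averages of vertices at large scales and volume at small ones.

*Proof of the lower bound in Theorem 1.4(b).* For distinct $I,J\subset\{1,\dots,N\}$, Lemma 2.5(ii) shows that

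$$\Big\|\sum_{i\in I}X_i-\sum_{i\in J}X_i\Big\|^2>\frac n2\,|I\triangle J|\tag{6}$$

fails with probability at most $e^{-n/24}$. We require (6) for all pairs of $m$-element sets with $\varphi(m)\le n/100$. We also require it for all pairs of singletons in $\{1,\dots,M\}$, where $M=\min\{N,\lfloor e^{n/100}\rfloor\}$. Since $\binom Nm\le e^{\varphi(m)}$ and $m\le\varphi(m)$, there are at most $ne^{n/50}$ pairs in all.

With probability at least $1-e^{-cn}$ these inequalities hold and, by Theorem 3.1 with $\beta=\frac12$, so does

$$K\supset c\,(B_\infty^n\cap rB_2^n).\tag{7}$$

The rest of the note takes place on this event. Note that $r\le\sqrt n$, because $N\le2^n$ and $n$ is large.

Let $r\le\varepsilon\le\sqrt n$ and $m=\lfloor an/\varepsilon^2\rfloor$. If $m=0$, then $H(\varepsilon)\le a^{-1}\log(eN)\le C\log M$. By (6), the mutual distances of $X_1,\dots,X_M$ exceed $\sqrt n$, so $\log D(K,\varepsilon)\ge cH(\varepsilon)$.

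If $m\ge1$, then $\varphi(m)\le n/100$ by (2), and in particular $N/m\ge200$. A random $m$-element set contains $j$ given indices with probability at most $(m/N)^j$. So for a fixed $m$-element set $I$, the proportion of $m$-element sets $J$ with $|I\cap J|>m/2$ is at most $2^m(m/N)^{m/2}$. Greedy selection therefore gives at least $(N/4m)^{m/2}$ such sets, any two of which satisfy $|I\triangle J|\ge m$. By (6), the corresponding points $\frac1m\sum_{i\in I}X_i$ of $K$ have mutual distances greater than $\sqrt{n/(2m)}\ge\varepsilon$. Hence

$$\log D(K,\varepsilon)\ge\frac m2\log\frac N{4m}\ge\frac{\varphi(m)}4\ge\frac a8H(\varepsilon).$$

Now let $\varepsilon<r$. The case just proved and (2) give $\log D(K,\varepsilon)\ge\log D(K,r)\ge cn$. By (7), $K$ contains $(cr/\sqrt n)B_\infty^n$, so comparing volumes gives $\log D(K,\varepsilon)\ge n\log(cr/\varepsilon)$. Therefore

$$H(\varepsilon)\le n\log(cr/\varepsilon)+Cn\le C\log D(K,\varepsilon).\qquad\square$$

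To pass from entropy to Gelfand numbers, it is enough to cover a single quotient of $K$.

**Lemma 3.3.** *Let $0<\delta\le1$ and $\rho>0$. If $c_k(K)<\delta\rho$, then*

$$\mathcal N(K,4\delta\rho)\le(3/\delta)^k\,\mathcal N(K,\rho).$$

*Proof.* Choose $E$ of codimension less than $k$ with $K\cap E\subset\delta\rho B_2^n$, and let $Q$ be the quotient map with kernel $E$. There is a set $F\subset K$ with $|F|\le(3/\delta)^k$ and $QK\subset QF+\delta QK$. Thus for each $x\in K$ there are $z\in F$ and $w\in K$ such that $x-z-\delta w\in E\cap3K$. This shows that

$$K\subset F+\delta K+3\delta\rho B_2^n.$$

It remains to cover $\delta K$ by $\mathcal N(K,\rho)$ balls of radius $\delta\rho$. □

*Proof of the lower bound in Theorem 1.4(c).* The sequence $\rho_j$ is non-increasing with $\rho_n=r$, while $j\rho_j=\sqrt n\min\{j,\sqrt{\varphi(j)}\}$ is non-decreasing. Also $H(\rho_j)=\varphi(\max\{1,j/L_j\})\ge j$ by (2).

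Let $l$ be a positive integer, and suppose that $k\le n/l$ and $c_k(K)<\rho_k/(8l)$. Apply in turn part (b), the inequality $\rho_{lk}\ge\rho_k/l$, Lemma 3.3 with $\delta=1/(8l)$, and (3):

$$c\,lk\le\log D(K,\rho_{lk})\le\log\mathcal N\Big(K,\frac{\rho_k}{2l}\Big)\le k\log(24l)+12k.$$

This is impossible when $l$ is a sufficiently large absolute constant. Fix such an $l$. Then $c_k(K)\ge\rho_k/(8l)$ for all $k\le n/l$.

Finally let $k>n/l$, so that $r=\rho_n\ge\rho_k/l$, and let $E$ have codimension less than $k$. A vertex $x$ of $E\cap B_\infty^n$ has at least $\dim E\ge n-k+1$ coordinates equal to $\pm1$. The point $\min\{1,r/\|x\|\}\,x$ lies in $E\cap B_\infty^n\cap rB_2^n$ and has norm at least $\min\{r,\sqrt{n-k+1}\}$. By (7),

$$c_k(K)\ge c\min\{r,\sqrt{n-k+1}\}\ge\frac cl\min\{\rho_k,\sqrt{n-k+1}\}.\qquad\square$$

## References

1. D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. System Sci.* **66**, 671–687, 2003.
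2. S. Brazitikos, G. Chasapis, L. Hioni, Random approximation and the vertex index of convex bodies, arXiv:1512.02449.
3. B. Carl, Entropy numbers, $s$-numbers, and eigenvalue problems, *J. Funct. Anal.* **41**, 290–306, 1981.
4. B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* **94**, 479–504, 1988.
5. M.E. Dyer, Z. Füredi, C. McDiarmid, Volumes spanned by random points in the hypercube, *Random Structures Algorithms* **3**, 91–106, 1992.
6. C.G. Esseen, On the Kolmogorov–Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete* **5**, 210–216, 1966.
7. A. Giannopoulos, M. Hartzoulaki, Random spaces generated by vertices of the cube, *Discrete Comput. Geom.* **28**, 255–273, 2002.
8. O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut, On the geometry of polytopes generated by heavy-tailed random vectors, arXiv:1907.07258.
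9. O. Guédon, A.E. Litvak, K. Tatarko, Random polytopes obtained by matrices with heavy tailed entries, arXiv:1811.12007.
10. S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, *Probab. Theory Related Fields*, 2023; arXiv:2101.04250.
11. W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* **26**, 189–206, 1984.
12. A.E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, *Adv. Math.* **195**, 491–523, 2005.
13. S. Mendelson, On the geometry of random polytopes, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, Springer, 2020; arXiv:1902.01664.
14. S. Mendelson, A. Pajor, M. Rudelson, The geometry of random $\{-1,1\}$-polytopes, *Discrete Comput. Geom.* **34**, 365–379, 2005.
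15. S.J. Montgomery-Smith, The distribution of Rademacher sums, *Proc. Amer. Math. Soc.* **109**, 517–522, 1990.
16. S. Narayanan, J. Nelson, Optimal terminal dimensionality reduction in Euclidean space, in *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.
17. M. Pafis, N. Tziotziou, On the deterministic interior body of random polytopes, arXiv:2508.15261.
18. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique, Palaiseau, 1981.
19. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.
20. M. Rudelson, R. Vershynin, The Littlewood–Offord problem and invertibility of random matrices, *Adv. Math.* **218**, 600–633, 2008.
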